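\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of the Euler--Lagrange equations\\
for functionals with Caputo derivatives\\
on a subinterval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Almeida and Torres obtained three Euler--Lagrange equations for functionals
with left and right Caputo derivatives, of orders in $(0,1)$, whose integral
runs over a subinterval of the interval of differentiation. We prove their
theorem, under their hypotheses, with one change in the order of integration
and one explicit variation. The three equations say that a single continuous
function is constant, and no fractional integration by parts is needed.
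The same function gives their isoperimetric conditions and, for convex
Lagrangians, their sufficient conditions.
\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification:} 49K05, 26A33.
\end{center}


\section{Introduction}

The fractional calculus of variations studies functionals that depend on
derivatives of non-integer order. It grew out of Riewe's work on
nonconservative mechanics \cite{Riewe}, and its basic Euler--Lagrange
equations were formulated by Agrawal \cite{Agrawal1,Agrawal2}. A fractional
derivative is nonlocal, so it comes with its own interval $[a,b]$, which may be
larger than the interval $[A,B]$ over which the Lagrangian is integrated.
Atanackovi\'c, Konjik and Pilipovi\'c \cite{AKP} studied this situation for the
left Riemann--Liouville derivative (see \cite{AFT} for the two-sided case).
For left and right Caputo derivatives, Almeida and Torres
\cite[Theorem~3.1]{AT} showed that a minimizer satisfies three equations,
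one on each of $[a,A]$, $[A,B]$ and $[B,b]$.

Here we give a simpler proof of the theorem of Almeida and Torres, under the
same hypotheses. We write the first variation as $\int_a^b\Phi\,\eta'\,dx$,
with $\Phi$ explicit and continuous. A single choice of $\eta$ shows that
$\Phi$ is constant, and the three equations are the identity $\Phi'=0$
read on the three intervals. From fractional calculus we use only the definitions.

Section~\ref{sec2} fixes the notation and describes the earlier arguments,
including those from which we borrow. Section~\ref{sec3} begins with the
proof. We then use $\Phi$ to treat the isoperimetric problem, to sharpen the
theorem when $a<A$ or $B<b$, and to obtain sufficient conditions under convexity.


\section{Preliminaries}
\label{sec2}

\subsection{Review on fractional calculus}

Fix $a\le A<B\le b$ and $0<\alpha,\beta<1$. For $0\le\gamma<1$, let
$$
k_\gamma(s)=\frac{s^{-\gamma}}{\Gamma(1-\gamma)}\quad\mbox{if } s>0,
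\qquad k_\gamma(s)=0\quad\mbox{if } s\le0.
$$
Thus $k_0$ is the unit step. We use the following operators.
\begin{enumerate}
\item The Riemann--Liouville integrals of a continuous $f$ on $[c,d]$:
$$
{_cI_x^{1-\gamma}}f(x)=\int_c^x k_\gamma(x-t)f(t)\,dt,\qquad
{_xI_d^{1-\gamma}}f(x)=\int_x^d k_\gamma(t-x)f(t)\,dt.
$$
\item The Riemann--Liouville derivatives, at the points where they exist:
$$
{_cD_x^\gamma}f=\frac{d}{dx}\,{_cI_x^{1-\gamma}}f,\qquad
{_xD_d^\gamma}f=-\frac{d}{dx}\,{_xI_d^{1-\gamma}}f.
$$
\item The Caputo derivatives of an absolutely continuous $f$ on $[a,b]$:
\begin{equation}
\label{caputo}
\begin{split}
{_a^CD_t^\alpha}f(t)&=\int_a^b k_\alpha(t-x)f'(x)\,dx,\\
{_t^CD_b^\beta}f(t)&=-\int_a^b k_\beta(x-t)f'(x)\,dx.
\end{split}
\end{equation}
\end{enumerate}
Derivatives at the ends of an interval are one-sided.

Each $k_\gamma$ is locally integrable, and translation is continuous in $L^1$.
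Hence, for $f\in C[c,d]$,
\begin{equation}
\label{cont}
x\mapsto\int_c^d k_\gamma(\pm(t-x))f(t)\,dt
\quad\mbox{is continuous on }\mathbb R.
\end{equation}


\subsection{Fractional Euler--Lagrange equations}

Let $E$ be the space of absolutely continuous functions on $[a,b]$ whose two
Caputo derivatives (\ref{caputo}) are continuous on $[a,b]$, after correction
on a null set if necessary. By (\ref{cont}), it contains $C^1[a,b]$.
We equip $E$ with any norm and write
$$
[y](t)=\bigl(t,y(t),{_a^CD_t^\alpha}y(t),{_t^CD_b^\beta}y(t)\bigr).
$$
All Lagrangians below are functions of class $C^1$ on $[a,b]\times\mathbb R^3$,
and $\partial_i$ denotes differentiation in the $i$th variable.
The problem is to minimize
\begin{equation}
\label{funct}
J^*(y)=\int_A^B L[y](t)\,dt
\end{equation}
over the functions $y\in E$ with
\begin{equation}
\label{bc}
y(a)=y_a,\qquad y(b)=y_b.
\end{equation}

\begin{definition}
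A function $y\in E$ satisfying the constraints of a problem is a
\emph{local minimizer} if $J^*(y)\le J^*(z)$ for every $z\in E$
that satisfies the same constraints and is close enough to $y$ in norm.
\end{definition}

\begin{definition}
We call $L$ \emph{regular along} $y$ if ${_xD_b^\alpha}(\partial_3L[y])$
and ${_aD_x^\beta}(\partial_4L[y])$ exist on $[a,b]$.
\end{definition}

The standing assumption of \cite[Section~2.2]{AT} is that these two
derivatives exist and are continuous. We will not need their continuity.

The proof in \cite{AT}, like the one in \cite{AKP}, moves the fractional
derivatives off the variation. Fractional integration by parts does not apply
directly on $[A,B]$, so the fractional terms are first rewritten as integrals
over $[a,B]$, $[a,A]$, $[A,b]$ and $[B,b]$. Each of the four is integrated by
parts, the results are regrouped over three intervals, and the fundamental
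lemma of the calculus of variations is applied on each.

We follow instead the classical method of du Bois-Reymond, and our variation
is the one used in the textbook proof of his lemma (see \cite[Chapter~1]{GF}).
The closest use of this method that we know is by Bourdin, Odzijewicz and
Torres \cite[Theorem~2]{BOT}. For one linear operator and $[A,B]=[a,b]$, they
pass to the adjoint, integrate by parts, and obtain an equation valid almost
everywhere. We also mention \cite[Remark~3.4]{AKP}, where the equation on
$(a,A)$, once derived, is rewritten as the vanishing of the derivative of an
integral over $[A,B]$. Fractional versions of the du Bois-Reymond lemma are
developed in \cite{BI,Ferreira,LT}; they are not needed here.


\section{Main results}
\label{sec3}

The simplification comes from treating $\eta$ and its two Caputo derivatives
alike, as integrals of $\eta'$ against a kernel. It then makes no difference
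whether $[A,B]$ and $[a,b]$ coincide. For $y\in E$ and $x\in[a,b]$, put
\begin{multline}
\label{Phi}
\Phi_L(x)=\int_A^B\bigl\{k_0(t-x)\,\partial_2L[y](t)
+k_\alpha(t-x)\,\partial_3L[y](t)\\
-k_\beta(x-t)\,\partial_4L[y](t)\bigr\}\,dt.
\end{multline}
This function is continuous by (\ref{cont}).
From here on, $\partial_iL$ stands for $\partial_iL[y]$.


\subsection{The Euler--Lagrange equation}

The second assertion below is \cite[Theorem~3.1]{AT}.
An equation is omitted when its interval reduces to a point.

\begin{theorem}
\label{main}
Let $y$ be a local minimizer of (\ref{funct}) subject to (\ref{bc}).
Then $\Phi_L$ is constant on $[a,b]$. If $L$ is regular along $y$, then all the
derivatives in the following system exist, and
\begin{equation}
\label{EL}
\left\{
\begin{array}{ll}
\partial_2L+{_xD_B^\alpha}\partial_3L+{_AD_x^\beta}\partial_4L=0
&\mbox{for all } x\in[A,B],\\[1mm]
{_xD_B^\alpha}\partial_3L-{_xD_A^\alpha}\partial_3L=0
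&\mbox{for all } x\in[a,A],\\[1mm]
{_AD_x^\beta}\partial_4L-{_BD_x^\beta}\partial_4L=0
&\mbox{for all } x\in[B,b].
\end{array}
\right.
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta\in E$ with $\eta(a)=0$, so that $\eta(t)=\int_a^bk_0(t-x)\eta'(x)\,dx$.
Differentiate under the integral sign, insert this formula and (\ref{caputo}),
and change the order of integration:
\begin{equation}
\label{var}
\begin{split}
\frac{d}{d\epsilon}J^*(y+\epsilon\eta)\Big|_{\epsilon=0}
&=\int_A^B\bigl(\partial_2L\,\eta+\partial_3L\,{_a^CD_t^\alpha}\eta
+\partial_4L\,{_t^CD_b^\beta}\eta\bigr)\,dt\\
&=\int_a^b\Phi_L\,\eta'\,dx.
\end{split}
\end{equation}
Fubini's theorem applies because the $\partial_iL$ are bounded, the kernels
are locally integrable, and $\eta'\in L^1$.

Let $m$ be the mean value of $\Phi_L$ on $[a,b]$, and take
$\eta(x)=\int_a^x(\Phi_L-m)\,dt$. This function is $C^1$ and vanishes at $a$
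and $b$. Since $y$ is a local minimizer,
$$
0=\int_a^b\Phi_L\,(\Phi_L-m)\,dx=\int_a^b(\Phi_L-m)^2\,dx.
$$
Hence $\Phi_L\equiv m$. As the kernels vanish on $(-\infty,0]$,
definition (\ref{Phi}) reads
\begin{equation}
\label{pieces}
\Phi_L(x)=
\left\{
\begin{array}{ll}
\int_x^B\partial_2L\,dt+{_xI_B^{1-\alpha}}\partial_3L-{_AI_x^{1-\beta}}\partial_4L
&\mbox{on } [A,B],\\[1.5mm]
\int_A^B\partial_2L\,dt+{_xI_B^{1-\alpha}}\partial_3L-{_xI_A^{1-\alpha}}\partial_3L
&\mbox{on } [a,A],\\[1.5mm]
-{_AI_x^{1-\beta}}\partial_4L+{_BI_x^{1-\beta}}\partial_4L
&\mbox{on } [B,b].
\end{array}
\right.
\end{equation}
Applying $-d/dx$ to these three lines gives (\ref{EL}).

It remains to see that we may differentiate term by term. For $x<B$, the functions
${_xI_b^{1-\alpha}}\partial_3L$ and ${_xI_B^{1-\alpha}}\partial_3L$ differ by
$\int_B^bk_\alpha(t-x)\,\partial_3L\,dt$, which is smooth in $x$. So regularity
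makes ${_xI_B^{1-\alpha}}\partial_3L$ differentiable on $[a,B)$ and,
symmetrically, ${_AI_x^{1-\beta}}\partial_4L$ differentiable on $(A,b]$.
Thus, in each line of (\ref{pieces}) and at each point, one of the two fractional
integrals is differentiable. Since $\Phi_L$ is constant, so is the other.
\end{proof}

\begin{remark}
Regularity serves only to give the separate terms of (\ref{EL}) a meaning.
Without it, each equation still holds wherever one of its two fractional
derivatives exists. It holds on its whole interval if the two fractional
integrals are collected under a single $d/dx$.
\end{remark}

\begin{remark}
\label{reuse}
Minimality was used only to show that $\Phi_L$ is constant. Identities
(\ref{var}) and (\ref{pieces}) are valid for every $y\in E$, and (\ref{EL})
holds whenever $\Phi_L$ is constant and $L$ is regular along $y$.
\end{remark}


\subsection{The fractional isoperimetric problem}

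Let $g$ be a second Lagrangian, and add the constraint
\begin{equation}
\label{iso}
I^*(y)=\int_A^Bg[y](t)\,dt=l.
\end{equation}

\begin{definition}
As in \cite{AT}, $y$ is an \emph{extremal} for $I^*$ if it satisfies the
first equation of (\ref{EL}) with $g$ in place of $L$.
\end{definition}

The next statement contains the four multiplier rules of
\cite[Sections~3.2 and~3.3]{AT}: normal and abnormal, on $[a,b]$ and on $[A,B]$.

\begin{theorem}
Let $y$ be a local minimizer of (\ref{funct}) subject to (\ref{bc}) and
(\ref{iso}), and let $L$ and $g$ be regular along $y$. Then there is a pair
$(\lambda_0,\lambda)\ne(0,0)$ such that (\ref{EL}) holds with
$K=\lambda_0L+\lambda g$ in place of $L$. If $y$ is not an extremal for $I^*$,
one can take $\lambda_0=1$.
\end{theorem}

\begin{proof}
We use the standard inverse function argument, with explicit variations.
Subtract from $\Phi_L$ and $\Phi_g$ their mean values on $[a,b]$, call the
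results $\varphi_1$ and $\varphi_2$, and let $\eta_i(x)=\int_a^x\varphi_i\,dt$.
Both $\eta_i$ vanish at $a$ and $b$. By (\ref{var}), the Jacobian matrix at the
origin of the $C^1$ map
$$
(\epsilon_1,\epsilon_2)\mapsto(J^*,I^*)(y+\epsilon_1\eta_1+\epsilon_2\eta_2)
$$
is the Gram matrix $\bigl(\int_a^b\varphi_i\varphi_j\,dx\bigr)_{i,j=1,2}$.
If it were invertible, the map would take values $(J^*(y)-s,\,l)$ with $s>0$
at points arbitrarily close to the origin, contradicting minimality.
Hence $\lambda_0\varphi_1+\lambda\varphi_2=0$ for some
$(\lambda_0,\lambda)\ne(0,0)$. Then $\Phi_K=\lambda_0\Phi_L+\lambda\Phi_g$
is constant, and Remark~\ref{reuse} gives the system. If $\lambda_0=0$,
the system shows that $y$ is an extremal for $I^*$. Otherwise we divide by $\lambda_0$.
\end{proof}


\subsection{A refinement}

The constancy of $\Phi_L$ outside $[A,B]$ is a strong restriction.
The following result is related to the density theorem for Caputo-stationary
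functions of Bucur \cite{Bucur}. The device of differentiating a power kernel
repeatedly away from its singularity is used by Krylov \cite{Krylov} for
a similar purpose.

\begin{theorem}
\label{rigid}
Let $y$ be a local minimizer of (\ref{funct}) subject to (\ref{bc}) only.
If $a<A$, then $\partial_3L[y]=0$ on $[A,B]$. If $B<b$, then $\partial_4L[y]=0$
on $[A,B]$. If both inequalities hold, then also $\partial_2L[y]=0$ on $[A,B]$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, $\Phi_L$ is constant. Suppose that $a<A$ and fix
$x_0\in(a,A)$. Near $x_0$, only the term with $k_\alpha$ in (\ref{Phi})
depends on $x$. Differentiating it $n+1$ times at $x_0$, we get
$$
\int_A^B\frac{\partial_3L[y](t)}{(t-x_0)^{\alpha+1}}
\left(\frac1{t-x_0}\right)^ndt=0,\qquad n=0,1,2,\ldots
$$
Polynomials in $1/(t-x_0)$ are dense in $C[A,B]$ by the Weierstrass theorem,
so $\partial_3L[y]=0$ on $[A,B]$. If $B<b$, the same argument at a point of
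$(B,b)$ applies to $\partial_4L[y]$. When both vanish,
$\Phi_L(x)=\int_x^B\partial_2L\,dt$ on $[A,B]$, and the last claim follows.
\end{proof}

\begin{example}
Let $a<A<B<b$ and $L(t,y,u,v)=y+u^2+v^2$. Since $\partial_2L=1$,
problem (\ref{funct})--(\ref{bc}) has no local minimizer in $E$,
whatever the boundary values.
\end{example}


\subsection{Sufficient conditions of optimality}

\begin{definition}
A Lagrangian $F$ is \emph{convex} if $F(t,\cdot)$ is convex on $\mathbb R^3$
for every $t\in[A,B]$.
\end{definition}

The convexity argument of \cite[Section~3.4]{AT} carries over, with (\ref{var})
in place of integration by parts. The two theorems proved there follow from the
case $[A,B]=[a,b]$ of the next one.

\begin{theorem}
Let $\lambda\in\mathbb R$ be such that $F=L+\lambda g$ is convex. Suppose that
$y\in E$ satisfies (\ref{bc}), (\ref{iso}), and the system (\ref{EL}) with $F$
in place of $L$. Then $y$ minimizes $J^*$ in $E$ subject to (\ref{bc}) and
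(\ref{iso}). If $\lambda=0$, constraint (\ref{iso}) can be dropped throughout.
\end{theorem}

\begin{proof}
By (\ref{pieces}) and (\ref{EL}), the continuous function $\Phi_F$ has zero
derivative on each of the three intervals, so it is constant. Let $z\in E$
satisfy the constraints, and put $\eta=z-y$. A convex function lies above its
tangent planes, so (\ref{var}) gives
$$
J^*(z)-J^*(y)=\int_A^B\bigl(F[z]-F[y]\bigr)\,dt
\ge\int_a^b\Phi_F\,\eta'\,dx=0,
$$
because $\eta(a)=\eta(b)=0$.
\end{proof}


\end{document}
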